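# Optimal impulse times for Volterra equations with integrable kernels: collisions and pair potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive optimality conditions for a fixed number of impulse times in a controlled Volterra equation with continuously differentiable data and an integrable convolution factor in the kernel. The times may coincide with each other or with the ends of the horizon, so an optimum always exists. For kernels of Abel type, coinciding optimal times must make an explicit fractional pair potential nonnegative. Strict positivity is sufficient, provided the configuration is locally optimal among those with the same coincidences. The stationarity condition of Belbas and Schmidt extends to all integrable factors that are continuous for $s>0$ and bounded by $e^{C/s}$, and this growth bound is sharp.

## 1. Introduction.

In a system with memory, an impulse affects every later impulse. It changes the integrand of the state equation, the kernel carries that change forward, and the later impulse acts on a different state. The choice of impulse times therefore depends on the behaviour of the kernel at the lags between impulses.

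Belbas and Schmidt studied impulsive Volterra control with fixed times in [BS1] and with variable times in [BS2]. The main theorem of [BS2], Theorem 5.2, is a stationarity condition in Hamiltonian form. It requires a continuous kernel, and it supposes that an optimum exists with $0<\tau_1<\dots<\tau_N<T$. The first requirement excludes fractional differential equations. The second can fail in simple problems, because minimizing sequences may drive several impulses together.

For Volterra equations without impulses, optimality conditions are now known with state constraints [BVD], with a variable horizon [DO], and with weakly singular kernels [LY, M]. In [LY] the cost samples the state at prescribed instants. Derivatives with respect to impulse or switching times have been obtained for delay systems [DVE] and semilinear evolutions [RH], and a gradient method for fractional impulsive systems, based on rescaling time, appears in [GWLW]. When the cost is differentiable up to the boundary, coinciding times lead to linear inequalities on partial sums of the gradient [EWA]. With an unbounded kernel, the cost need not even be Lipschitz at a collision. We know of no earlier optimality conditions for that situation.

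In this paper we remove both restrictions. For every integrable convolution factor $k$, and at every configuration of times, we expand the cost in terms of a pair potential built from the primitive of $k$. This gives necessary conditions, and a sufficient condition for reducing the problem to one with merged impulses (Theorems 5.1 and 5.2). One co-state and $N+1$ vectors replace the families of co-states and matrix resolvents in [BS2].

For Abel kernels of order $0<\alpha<1$, the condition at a collision is
$$\sum_{i<j}c_{ij}(\xi_j-\xi_i)^\alpha\ge0\quad\text{for all nondecreasing }\xi,$$
with explicit coefficients (Theorem 6.1). In section 7 we show that, when the state dimension is unrestricted, this continuum of inequalities cannot be reduced, and that testing it is NP-hard for each rational $\alpha$. We also show that $e^{C/s}$ is the exact pointwise growth of $k$ up to which the interior condition extends. The borderline case, in which the pair potential is nonnegative but has a nontrivial zero, is not decided in general.

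## 2. Statement of the problem.

Fix $T>0$ and $N\ge1$. Put $\tau_0=0$, $\tau_{N+1}=T$, and
$$\bar S_N=\{\tau:0\le\tau_1\le\dots\le\tau_N\le T\}.$$
The interior of $\bar S_N$ is denoted by $S_N$. The control is $u(t)=a_i$ on $(\tau_i,\tau_{i+1})$, where each $a_i$ ranges over a nonempty compact subset of $\mathbb R^m$. The integrand of the state equation is
$$\Phi(t,s,y,a)=f(t,s,y,a)+k(t-s)\varphi(t,s,y,a),\tag{2.1}$$
with $y,f\in\mathbb R^n$, $\varphi\in\mathbb R^d$, and $k$ an $n\times d$ matrix function. The dynamics is, for $0\le i\le N$,
$$\begin{aligned}x(t)&=y_0(t)+\int_0^t\Phi(t,s,y(s),u(s))\,ds,\\ y(t)&=x(t)+g_i(t,\tau,z,a)\qquad(\tau_i<t<\tau_{i+1}),\\ z_{i+1}&=x(\tau_{i+1})+g_i(\tau_{i+1},\tau,z,a).\end{aligned}\tag{2.2}$$
The function $g_i$ involves only $t$, $\tau_1,\dots,\tau_i$, $z_1,\dots,z_i$ and $a_0,\dots,a_i$. We often write it as $g_i(t)$.

Thus $z_i$ is the state just before the $i$-th impulse, and $z_i^+:=x(\tau_i)+g_i(\tau_i)$ is the state just after it. If $\tau_i=\tau_{i+1}$, then $z_{i+1}=z_i^+$, so simultaneous impulses act in the order of their indices. We minimize
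$$J(\tau,a)=\int_0^TF(t,y(t),u(t))\,dt+G(\tau,z,a).\tag{2.3}$$

The following conditions are in force throughout.

(1). $y_0$ is continuously differentiable.

(2). $f,f_t,f_y,\varphi,\varphi_t,\varphi_s,\varphi_y$ are jointly continuous, and $f_y,\varphi_y$ are bounded.

(3). Each $g_i$ and its first derivatives in $t,\tau,z$ are jointly continuous.

(4). $F$, $F_y$, $G$ and the first derivatives of $G$ in $\tau,z$ are jointly continuous.

(5). $k$ is integrable on $(0,T)$.

The problem of [BS2] is the case $k=0$, $\tau\in S_N$. Differentiability in $t$ is not listed among the hypotheses there, but it is used in formula (4.4) of that paper.

For an integrable $\kappa\ge0$, let $\rho[\kappa]=\sum_{q\ge1}\kappa^{*q}$ be its resolvent on $(0,T]$. Where explicitly stated, we shall use one more condition.

(R). For all $\lambda,\delta>0$, the function $\rho[\lambda|k|]$ is essentially bounded on $[\delta,T]$.

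We call an index $j\in\{1,\dots,N+1\}$ *sampled* if $G$ or some $g_i$ depends on $z_j$. A point $\tau$ is *separated* if $\tau_{j-1}<\tau_j$ for every sampled $j$. In particular, all points of $S_N$ are separated. A point is *regular* if either $k$ is essentially bounded, or (R) holds and the point is separated.

The *clusters* of $\tau^*\in\bar S_N$ are the maximal sets of indices in $\{0,\dots,N+1\}$ with equal times. The *face* of $\tau^*$ consists of all points with the same clusters. The *anchor* of a cluster is its first index, except that the last cluster has anchor $N+1$. For $\tau$ near $\tau^*$, let $\pi\tau$ be the point of the face obtained by replacing each time by the time of its anchor.

If $j\ge1$ and $j+1$ belong to a cluster with time $\theta$, then $z_{j+1}=z_j+g_j(\theta)-g_{j-1}(\theta)$. If $\tau_1=0$, then $z_1=y_0(0)+g_0(0)$. Substituting these relations into the $g_i$ and $G$ gives the *merged problem*. It has one impulse for each cluster with time in $(0,T)$, it satisfies (1)–(5), and its cost on its open simplex is the restriction of $J$ to the face.

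Gradients are row vectors, $|\tau|$ is the maximum norm, and functions of a lag vanish for negative arguments.

## 3. Background on resolvents and on the state equation.

We begin with standard facts (see [GLS]). For an integrable $\kappa\ge0$ and every $\beta>0$, we have $\|\kappa^{*q}\|_1\le e^{\beta T}\|e^{-\beta s}\kappa\|_1^q$. Hence
$$\|\kappa^{*q}\|_1^{1/q}\to0,\tag{3.1}$$
and $\rho=\rho[\kappa]$ is integrable. A linear Volterra equation with kernel dominated by $\kappa(t-s)$ therefore has a unique solution in $L^1$, of norm at most $1+\|\rho\|_1$ times that of the forcing term.

Iteration and the identity $\kappa+\rho*\kappa=\rho$ give the following form of Gronwall's inequality, for integrable $\xi\ge0$ and $c_i,t_i\ge0$:
$$\xi\le C+\sum_ic_i\kappa(\cdot-t_i)+\kappa*\xi\quad\Longrightarrow\quad\xi\le C(1+\|\rho\|_1)+\sum_ic_i\rho(\cdot-t_i).\tag{3.2}$$
The same facts hold with time reversed.

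**Lemma 3.1.** If $|k(s)|\le e^{C/s}$ on $(0,T]$ for some $C>0$, then (R) holds.

*Proof.* If $s_1+\dots+s_q=t$, then some $s_i$ is at least $t/q$. Bounding the corresponding factor and integrating the others, we obtain
$$|k|^{*q}(t)\le q\,e^{Cq/t}\,\big\||k|^{*(q-1)}\big\|_1\qquad(q\ge2).$$
By (3.1), the series $\sum\lambda^q|k|^{*q}$ converges uniformly on $[\delta,T]$. ///

Smoothness of solutions away from the initial time is a classical subject [MF]. A growth threshold of a similar kind occurs for perturbations of differentiable semigroups [DHW].

We set
$$\omega(\varepsilon)=\varepsilon+\sup_{|I|\le\varepsilon}\int_I|k|,\tag{3.3}$$
where $I$ runs over subintervals of $(0,T)$.

**Lemma 3.2.** If $k$ is not essentially bounded and $\rho\ge0$ is integrable, then
$$\sup_{|I|\le\varepsilon}\int_I(1+|k|*\rho)=o(\omega(\varepsilon))\qquad(\varepsilon\to0).$$

*Proof.* There are Lebesgue points at which $|k|$ is arbitrarily large, so $\varepsilon=o(\omega(\varepsilon))$. Since $\rho\le M+(\rho-M)_+$, the supremum is at most
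$$(1+M\|k\|_1)\varepsilon+\|(\rho-M)_+\|_1\,\omega(\varepsilon).$$
Divide by $\omega(\varepsilon)$, let $\varepsilon\to0$, and then let $M\to\infty$. ///

We shall also need to vary the kernel. Fix an integrable $\kappa\ge|k|$. We say that *the data converge* if $(\tau^\nu,a^\nu)\to(\tau,a)$ and $k^\nu\to k$ in $L^1$, with $|k^\nu|\le\kappa$. In sections 3–5, constants $C$ are uniform in $\tau$, $a$ and all kernels dominated by $\kappa$.

**Lemma 3.3.** System (2.2) has a unique solution with $x$ continuous, and $|x|,|y|,|z|\le C$. If the data converge, then $x^\nu\to x$ uniformly, $z^\nu\to z$, $y^\nu\to y$ almost everywhere, and $J^\nu\to J$.

*Proof.* Suppose $x$ is known on $[0,\tau_i]$, so that $z_1,\dots,z_i$ are known. On $[\tau_i,\tau_{i+1}]$, (2.2) is a Volterra equation for $x$ with continuous forcing and Lipschitz bound $C(1+\kappa(t-s))$. It defines a contraction in the norm $\sup e^{-\beta t}|x(t)|$ for large $\beta$. Induction on $i$ gives existence, uniqueness and the bounds.

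If the data converge, the $x^\nu$ are equicontinuous, because translation is uniformly continuous on compact subsets of $L^1$. By dominated convergence, every limit point of $(x^\nu,z^\nu)$ solves the limiting system. Uniqueness now gives the asserted convergence. ///

## 4. Variational equations and the co-state.

For a row vector function $p\in L^1(0,T)$ and row vectors $\mu_1,\dots,\mu_{N+1}$, define the Hamiltonians
$$h_j(t,y,a)=F(t,y,a)+\int_t^Tp(s)\Phi(s,t,y,a)\,ds+\sum_{l>j}\mu_l\Phi(\tau_l,t,y,a).\tag{4.1}$$
If $\zeta$ is one of the variables $\tau_j,z_j$, put
$$\mathcal G_\zeta=\partial_\zeta G+\sum_{i=0}^N\left[\int_{\tau_i}^{\tau_{i+1}}p(t)\,\partial_\zeta g_i(t)\,dt+\mu_{i+1}\,\partial_\zeta g_i(\tau_{i+1})\right].\tag{4.2}$$
Here $\partial_\zeta$ does not act on the first argument of $g_i$. The co-state equations are
$$p(t)=\partial_yh_j(t,y(t),a_j)\ \text{ a.e. on }(\tau_j,\tau_{j+1}),\qquad\mu_j=\mathcal G_{z_j}.\tag{4.3}$$
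Notice that $\mu_j=0$ whenever $j$ is not sampled.

We also need an equation for the velocity of the state that does not involve a derivative of $k$. The jumps of $\varphi$ are
$$b_0(t)=\varphi(t,0,z_0^+,a_0),\qquad b_i(t)=\varphi(t,\tau_i,z_i^+,a_i)-\varphi(t,\tau_i,z_i,a_{i-1}).\tag{4.4}$$
Let $v$ solve the linear Volterra equation
$$\begin{aligned}v(t)&=w_j(t)+\sum_{i=0}^jk(t-\tau_i)b_i(t)\qquad(\tau_j<t<\tau_{j+1}),\\ w_j(t)&:=\dot y_0(t)+\partial_tg_j(t)+f(t,t,x(t)+g_j(t),a_j)\\&\qquad+\int_0^t\big\{f_t+k(t-s)[\varphi_t+\varphi_s+\varphi_yv(s)]\big\}\,ds,\end{aligned}\tag{4.5}$$
where the derivatives under the integral are evaluated at $(t,s,y(s),u(s))$. From now on, $\rho=\rho[\lambda\kappa]$ with $\lambda=1+\sup|\varphi_y|$.

**Lemma 4.1.** Equations (4.3) and (4.5) have unique solutions with $p,v\in L^1$. They satisfy $|\mu_l|\le C$ and, almost everywhere,
$$|p(t)|\le C+\sum_{l=1}^{N+1}|\mu_l|\,\rho(\tau_l-t),\qquad|v(t)|\le C+C\sum_{i=0}^N\rho(t-\tau_i).\tag{4.6}$$
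If the data converge, then $\mu^\nu\to\mu$, and $p^\nu\to p$, $v^\nu\to v$ in $L^1$.

*Proof.* Only terms with $i\ge j$ occur in $\mathcal G_{z_j}$. Thus (4.3) determines successively $\mu_{N+1}$, then $p$ on $(\tau_N,T)$, then $\mu_N$, and so on. Each step for $p$ is a backward Volterra equation with kernel dominated by $C(1+\kappa)$. Consequently, with arbitrary forcing terms, (4.3) has a uniformly bounded solution operator on $L^1\times\mathbb R^{n(N+1)}$. The same is true of (4.5) on $L^1$.

The terms of (4.3) containing $F_y$ or $f_y$ are now bounded, so
$$|p(t)|\le C+\lambda\sum_l|\mu_l|\kappa(\tau_l-t)+\lambda\int_t^T\kappa(s-t)|p(s)|\,ds.$$
Likewise, $|v|\le C+C\sum_i\kappa(\cdot-\tau_i)+\lambda\kappa*|v|$. Now (3.2) gives (4.6).

For the convergence, insert the limiting $(p,\mu,v)$ into the equations with index $\nu$. The residuals tend to zero in the spaces just named, by Lemma 3.3, dominated convergence, and continuity of translation in $L^1$. The uniform bounds on the solution operators complete the proof. ///

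As in [BS2], we use an oscillation operator. For a function $\psi(s,y,a)$, let
$$\Omega_j\psi=\psi(\tau_j,z_j,a_{j-1})-\psi(\tau_j,z_j^+,a_j).$$
We write $\Omega_jf(t)$ and $\Omega_j\Phi(t)$ when the first argument $t$ is held fixed. Whenever the integrals converge, we set
$$D_j=w_{j-1}(\tau_j)+\sum_{i<j}k(\tau_j-\tau_i)b_i(\tau_j),\qquad Q_j=\Omega_jh_j+\mathcal G_{\tau_j}+\mu_jD_j.\tag{4.7}$$

**Lemma 4.2.** If $k\in C^1[0,T]$ and $\tau_{j-1}<\tau_j<\tau_{j+1}$, then $\partial J/\partial\tau_j=Q_j$. The other times may coincide.

*Proof.* By Leibniz's rule, $y$ is $C^1$ up to the ends of each nonempty interval $(\tau_i,\tau_{i+1})$. The formula for $\dot y$ contains the terms
$$k(0)\varphi(t,t,y(t),u(t))+\int_0^t\dot k(t-s)\varphi(t,s,y(s),u(s))\,ds.$$
Integrate by parts on each interval. For an interval of length zero, the two boundary terms cancel because $z_{i+1}=z_i^+$. We find that $\dot y$ solves (4.5). Hence $v=\dot y$ and $D_j=\dot y(\tau_j^-)$.

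Replace $\tau_j$ by $\tau_j+\varepsilon$, with $\varepsilon>0$, and denote increments by $\delta$. The solution before $\tau_j$ is unchanged, and its last piece is continued up to $\tau_j+\varepsilon$. Therefore $\delta z_j=\varepsilon D_j+o(\varepsilon)$. Gronwall's inequality on successive intervals gives $\delta z_l=O(\varepsilon)$, and $\delta y=O(\varepsilon)$ on $(\tau_j+\varepsilon,T)$. For $i\ge j$ and $t>\tau_j+\varepsilon$ in the $i$-th interval, we then have, uniformly,
$$\delta y(t)=\varepsilon\,\Omega_j\Phi(t)+\varepsilon\,\partial_{\tau_j}g_i(t)+\int_{\tau_j+\varepsilon}^t\Phi_y\,\delta y(s)\,ds+\sum_{l=j}^i\partial_{z_l}g_i(t)\,\delta z_l+o(\varepsilon).\tag{4.8}$$
The same expression at $t=\tau_{i+1}$ gives $\delta z_{i+1}$, also when the interval is empty.

Multiply (4.8) by $p(t)$ and integrate. Multiply the equation for $\delta z_{i+1}$ by $\mu_{i+1}$, and add all these relations. By Fubini's theorem and (4.3), the result is
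$$\int_{\tau_j+\varepsilon}^TF_y\,\delta y\,dt+\sum_{l\ge j}G_{z_l}\delta z_l=\varepsilon\big(\Omega_jh_j-\Omega_jF+\mathcal G_{\tau_j}-G_{\tau_j}\big)+\mu_j\delta z_j+o(\varepsilon).$$
The left side equals $\delta J-\varepsilon(\Omega_jF+G_{\tau_j})+o(\varepsilon)$. Thus $Q_j$ is the right derivative of $J$. Both $J$ and $Q_j$ are continuous in $\tau_j$, by Lemmas 3.3 and 4.1, so the derivative is two-sided. ///

*Remark.* Formula (4.7) also restores a contribution missing from (5.8) and (5.12) in the arXiv version of [BS2], namely the direct effect of one impulse on the size of a later one. Take $N=2$, $y_0=\Phi=G=g_0=0$, $g_1=\tau_1$, $g_2=\tau_1+z_2$ and $F=y$. Then $J=\tau_1(2T-\tau_1-\tau_2)$, and $Q_1=2T-2\tau_1-\tau_2$ is its derivative in $\tau_1$. The cited formula gives $T-2\tau_1$.

## 5. The extremum principle on the closed simplex.

We return to an arbitrary integrable $k$, and first isolate the terms of $Q_j$ that contain point values of the kernel. Since $\Omega_j\Phi(t)=\Omega_jf(t)-k(t-\tau_j)b_j(t)$, we have
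$$Q_j=L_j+\sum_{i<j}\mu_jk(\tau_j-\tau_i)b_i(\tau_j)-\sum_{l>j}\mu_lk(\tau_l-\tau_j)b_j(\tau_l),\tag{5.1}$$
where
$$L_j=\Omega_jF+\int_{\tau_j}^Tp(s)\,\Omega_j\Phi(s)\,ds+\sum_{l>j}\mu_l\,\Omega_jf(\tau_l)+\mathcal G_{\tau_j}+\mu_jw_{j-1}(\tau_j).\tag{5.2}$$
By Lemmas 3.3 and 4.1, all terms of $L_j$ are bounded and converge with the data, with two possible exceptions:
$$X_j=\int_{\tau_j}^Tp(s)k(s-\tau_j)b_j(s)\,ds,\qquad Y_j=\int_0^{\tau_j}\mu_jk(\tau_j-s)\varphi_yv(s)\,ds.\tag{5.3}$$
Applying (4.6) to these two integrals gives
$$|L_j|\le C+C\sum_{i\ne j}(\kappa*\rho)(|\tau_j-\tau_i|).\tag{5.4}$$

*Passage to an integrable kernel.* Choose $k^\nu\in C^1[0,T]$ with $\sum_\nu\|k^\nu-k\|_1<\infty$, and take $\kappa=|k|+\sum_\nu|k^\nu-k|$. Then $k^\nu\to k$ almost everywhere. Fix $a$ and all times except $\tau_j$.

The right side of (5.4) is integrable in $\tau_j$. Wherever it is finite, the integrands of $X_j^\nu,Y_j^\nu$ converge in measure and have an integrable majorant by (4.6). Therefore $Q_j^\nu\to Q_j$ for almost every $\tau_j$. By (5.1) and (5.4), this convergence is dominated. Integrating Lemma 4.2 and passing to the limit, we conclude that $J$ is absolutely continuous in $\tau_j$ on $[\tau_{j-1},\tau_{j+1}]$, with derivative $Q_j$ almost everywhere.

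For the rest of the section we keep $k$ fixed and take $\kappa=|k|$. An asterisk denotes evaluation at a given point $(\tau^*,a^*)$.

*Continuity of $L_j$ at regular points.* Split the integrals (5.3) according to whether the lag $|s-\tau_j|$ is smaller or larger than $\delta$. If $k$ is bounded on $[\delta,T]$, the parts with larger lag are continuous in $(\tau,a)$. Indeed, when the lag is taken as the variable of integration, the entries of $k$ are paired with functions that vary continuously in $L^1$. For bounded $k$, we take $\delta=0$ and obtain continuity everywhere.

Suppose instead that (R) holds and $\tau^*$ is separated. Then $k$ is essentially bounded on each $[\delta,T]$. Choose $\delta_0>0$ so that $\tau_l-\tau_{l-1}>2\delta_0$ near $\tau^*$ for all sampled $l$. By (4.6) and (R), $p$ is uniformly bounded on $(\tau_j,\tau_j+\delta_0)\cap(0,T)$, since only sampled indices $l>j$ contribute there. If $j$ is sampled, $v$ is likewise uniformly bounded on $(\tau_j-\delta_0,\tau_j)$. If it is not, then $Y_j=0$.

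For $\delta<\delta_0$, the parts with smaller lag are thus at most a constant times $\int_0^\delta|k|$. Letting $\delta\to0$, we see that $L_j$ is defined and continuous near $(\tau^*,a^*)$.

*The pair potential.* Put $K(r)=\int_0^rk$ and $b_{ij}^*=b_i^*(\tau_j^*)$, and define
$$V(\tau)=\sum_{0\le i<j\le N+1}\mu_j^*\,K(\tau_j-\tau_i)\,b_{ij}^*.\tag{5.5}$$

Any two points $\tau',\tau\in\bar S_N$ can be joined within $\bar S_N$ by moving one coordinate at a time. First raise the coordinates that must increase, in decreasing order of their indices. Then lower the others, in increasing order. This path has at most $N$ legs, each of length at most $|\tau-\tau'|$, and it stays in the box spanned by its ends.

Let $\tau,\tau'\to\tau^*$ and $a\to a^*$. By (5.1) and the continuity of $\mu_j$ and $b_i(\tau_j)$, at almost every point $\sigma$ of the leg on which the $j$-th coordinate moves, we have
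$$|\partial_j(J-V)-L_j|\le o(1)\sum|k(|\sigma_j-\sigma_i|)|.$$
Here $o(1)$ is uniform, and the sum is over those $i\ne j$ for which $\max(i,j)$ is sampled.

We integrate this estimate along the path. If $\tau^*$ is regular, the sum is bounded and $L_j=L_j^*+o(1)$. If $k$ is not essentially bounded, the integral of the sum is $O(\omega(|\tau-\tau'|))$, while that of $|L_j|$ is $o(\omega(|\tau-\tau'|))$ by (5.4) and Lemma 3.2. We have proved the following.

**Theorem 5.1.** Assume (1)–(5).

(i). On $\bar S_N$, the cost is absolutely continuous in each $\tau_j$ separately, with derivative $Q_j$ almost everywhere.

(ii). If $\tau^*$ is regular, then, as $\tau,\tau'\to\tau^*$ in $\bar S_N$ and $a\to a^*$,
$$J(\tau,a)-J(\tau',a)=V(\tau)-V(\tau')+\sum_{j=1}^NL_j^*(\tau_j-\tau_j')+o(|\tau-\tau'|).\tag{5.6}$$
In particular, if (R) holds and $k$ is continuous on $(0,T]$, then $J$ is $C^1$ in $\tau\in S_N$, with gradient $(Q_1,\dots,Q_N)$.

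(iii). If $k$ is not essentially bounded, then at every $\tau^*\in\bar S_N$, in the same limit,
$$J(\tau,a)-J(\tau',a)=V(\tau)-V(\tau')+o\big(\omega(|\tau-\tau'|)\big).\tag{5.7}$$
///

In case (ii), put $W=V+\sum_jL_j^*\tau_j$ and $\gamma(\varepsilon)=\varepsilon$. In case (iii), put $W=V$ and $\gamma=\omega$. At least one of these cases applies at every point, and either may be used when both apply.

**Theorem 5.2.** Assume (1)–(5). Then $J$ attains its minimum over $\tau\in\bar S_N$ and all admissible $a$. Moreover:

(i). Every local minimizer $(\tau^*,a^*)$ satisfies
$$\liminf_{\tau\to\tau^*,\ \tau\in\bar S_N\setminus\{\tau^*\}}\frac{W(\tau)-W(\tau^*)}{\gamma(|\tau-\tau^*|)}\ge0.\tag{5.8}$$

(ii). Suppose $k$ is continuous on $(0,T]$ and satisfies (R), for instance $|k(s)|\le e^{C/s}$. Then, at a local minimizer, every impulse of the merged problem satisfies
$$\Omega_jh_j+\mathcal G_{\tau_j}+\mu_jD_j=0,\tag{5.9}$$
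with all terms computed for that problem. If $\tau^*\in S_N$, these are $N$ equations for the original problem.

(iii). Let $(\tau^*,a^*)$ be admissible, and suppose that, for some $c>0$ and all $\tau\in\bar S_N$ near $\tau^*$,
$$W(\tau)-W(\pi\tau)\ge c\,\gamma(|\tau-\pi\tau|).$$
Then, near $(\tau^*,a^*)$,
$$J(\tau,a)\ge J(\pi\tau,a)+\tfrac c2\,\gamma(|\tau-\pi\tau|).$$
Hence $(\tau^*,a^*)$ is a local minimizer if and only if it is one with $\tau$ restricted to its face.

*Proof.* Existence follows from Lemma 3.3 and compactness. Parts (i) and (iii) follow from Theorem 5.1, with $\tau'=\tau^*$ and $\tau'=\pi\tau$ respectively. For (ii), apply Theorem 5.1(ii) to the merged problem, whose impulse times lie in its open simplex. ///

For $k=0$ and $\tau^*\in S_N$, equation (5.9) is the condition of [BS2, Theorem 5.2], with the correction noted in section 4.

## 6. The cases of kernels with jumps and of fractional equations.

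Suppose first that $k$ is bounded and has one-sided limits everywhere on $[0,T]$. An example is the indicator of $(r,T]$, which describes a delayed action. A direction $\xi$ is feasible at $\tau^*$ if $\xi_0=\xi_{N+1}=0$ and $\xi$ is nondecreasing on each cluster. With $r_{ij}=\tau_j^*-\tau_i^*$, (5.6) gives the directional derivative
$$J'(\xi)=\sum_jL_j^*\xi_j+\sum_{i<j}\mu_j^*\big[k(r_{ij}+)(\xi_j-\xi_i)_+-k(r_{ij}-)(\xi_i-\xi_j)_+\big]b_{ij}^*.\tag{6.1}$$
Each term obeys the level-set formula familiar from Lovász extensions, so
$$J'(\xi)=\int_0^\infty\big[J'(\mathbf 1_{\{\xi>r\}})+J'(-\mathbf 1_{\{\xi<-r\}})\big]\,dr.$$
The directions on the right are again feasible. Therefore (5.8) is equivalent to finitely many inequalities: $J'\ge0$ on the feasible directions of the form $\pm\mathbf 1_E$.

For $k=0$, a cluster $\{i,\dots,l\}$ with time in $(0,T)$ yields conditions of the type in [EWA]:
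$$\sum_{j=i}^lQ_j^*=0,\qquad\sum_{j=q}^lQ_j^*\ge0\quad(i<q\le l).\tag{6.2}$$

The situation is different for kernels of *Abel type*. By this we mean that $k$ is bounded on each $[\delta,T]$ and
$$k(s)=\alpha s^{\alpha-1}(k_0+o(1))\quad(s\to0),\qquad0<\alpha<1,\quad k_0\ne0.\tag{6.3}$$
Such kernels satisfy (R), by Lemma 3.1. For each cluster $B$ of $\tau^*$, define
$$E_B(\xi)=\sum_{i<j,\ i,j\in B}c_{ij}(\xi_j-\xi_i)^\alpha,\qquad c_{ij}=\mu_j^*k_0b_{ij}^*,\tag{6.4}$$
on nondecreasing families $(\xi_j)_{j\in B}$.

**Theorem 6.1.** Assume (1)–(5), and let $k$ be of Abel type.

(i). If $(\tau^*,a^*)$ is a local minimizer, then it is a local minimizer on its face, and $E_B(\xi)\ge0$ for every cluster $B$ and every nondecreasing $\xi$.

(ii). If $(\tau^*,a^*)$ is a local minimizer on its face, and $E_B(\xi)>0$ for every cluster $B$ and every nonconstant nondecreasing $\xi$, then, for some $c>0$ and all nearby admissible $(\tau,a)$,
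$$J(\tau,a)\ge J(\tau^*,a^*)+c\,|\tau-\pi\tau|^\alpha.$$

*Proof.* We have $\omega(\varepsilon)=O(\varepsilon^\alpha)$ and $K(s)=s^\alpha(k_0+o(1))$. Pairs from different clusters contribute $O(|\tau-\pi\tau|)$ to $V(\tau)-V(\pi\tau)$, because $K$ is Lipschitz away from zero. Thus (5.7) becomes
$$J(\tau,a)-J(\pi\tau,a)=\sum_BE_B(\tau)+o(|\tau-\pi\tau|^\alpha).\tag{6.5}$$

For (i), translate $\xi$ so that it vanishes at the anchor of $B$, and extend it by zero outside $B$. For small $\varepsilon>0$, the point $\tau=\tau^*+\varepsilon\xi$ lies in $\bar S_N$ and has $\pi\tau=\tau^*$. Put $a=a^*$ in (6.5), divide by $\varepsilon^\alpha$, and let $\varepsilon\to0$.

For (ii), homogeneity and compactness give $\sum_BE_B(\tau)\ge2c|\tau-\pi\tau|^\alpha$ for some $c>0$. The conclusion follows from (6.5). ///

As an example, consider the impulsive Caputo equation, with memory retained from time zero:
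$$y(t)=y_0+\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}\varphi(s,y(s),u(s))\,ds+\sum_{i\ge1:\,\tau_i<t}I_i(\tau_i,z_i,a_{i-1}).$$
Here (4.3) gives
$$\mu_j=G_{z_j}+\Big(\int_{\tau_j}^Tp+\sum_{l>j}\mu_l\Big)\partial_zI_j\qquad(j\le N).$$
An optimal cluster of exactly two impulses $j,j+1$ at time $\theta$ must satisfy
$$\mu_{j+1}\big[\varphi(\theta,z_j^+,a_j)-\varphi(\theta,z_j,a_{j-1})\big]\ge0.$$
Unlike (6.2), this inequality contains neither $G_\tau$ nor the jump of $F$.

For a cluster $\{1,2,3\}$, the condition is $c_{13}+c_{12}r^\alpha+c_{23}(1-r)^\alpha\ge0$ for $0\le r\le1$. If $c_{12}$ and $c_{23}$ are both negative, Hölder's inequality turns this into
$$c_{13}\ge\big(|c_{12}|^{1/(1-\alpha)}+|c_{23}|^{1/(1-\alpha)}\big)^{1-\alpha}.$$
Otherwise the expression is concave or monotone in $r$, and the condition is $c_{13}+\min(c_{12},c_{23})\ge0$.

## 7. Sharpness of the hypotheses and of the optimality conditions.

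We first show that continuity of $k$ away from zero cannot replace (R).

**Theorem 7.1.** (i). Let $k\ge0$ be scalar and integrable. The cost is Lipschitz in $\tau$ near every separated point, for all data satisfying (1)–(4), if and only if (R) holds.

(ii). Let $M>0$ be nonincreasing on $(0,2]$, with $\limsup_{s\to0}s\log M(s)=\infty$. There are an integrable $k\in C^\infty(0,2]$ with $0\le k\le M$, and a linear-quadratic problem with $T=2$ and $N=1$, for which $\tau_1=1$ is optimal, $J$ satisfies no Hölder condition at that point, and $D_1=+\infty$ there.

*Proof.* Sufficiency in (i) follows from (5.6), since under (R) the function $V$ is Lipschitz near a separated point. For necessity, take the equation $y=1+\lambda k*y$, with $N=1$, $g_i=F=0$ and $G=z_1$. Every $\tau_1\in(0,T]$ is separated, and
$$J(\tau_1)=y(\tau_1)=1+\int_0^{\tau_1}\rho[\lambda k].$$
The local Lipschitz property therefore implies (R).

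For (ii), the hypothesis on $M$ allows us to choose positive even integers $q_\nu$ with $q_{\nu+1}>3q_\nu$ and
$$M(2/q_\nu)\ge1/\varepsilon_\nu,\qquad\varepsilon_\nu:=\exp(-\nu^2q_\nu).$$
Choose smooth functions $k_\nu$ with $0\le k_\nu\le1/\varepsilon_\nu$ and integral $2^{-\nu}$, symmetric about $1/q_\nu$ and supported within distance $\varepsilon_\nu$ of that point. Their supports lie in the disjoint intervals $[1/(2q_\nu),3/(2q_\nu)]$. Hence $k=\sum_\nu k_\nu$ is integrable, smooth on $(0,2]$, and bounded by $M$.

Use the preceding equation with $\lambda=1$, and take $G=(z_1-c)^2$ with $c=y(1)$. Then $\tau_1=1$ is optimal and $v=\rho[k]$.

The function $\chi_\nu=k_\nu^{*q_\nu}\le\rho[k]$ has integral $2^{-\nu q_\nu}$. It is symmetric about $1$ and supported within distance $\eta_\nu=q_\nu\varepsilon_\nu$ of $1$. Consequently, for every $\beta>0$,
$$\frac{J(1+\eta_\nu)-J(1)}{\eta_\nu^\beta}\ge\tfrac14\,4^{-\nu q_\nu}q_\nu^{-\beta}e^{\beta\nu^2q_\nu}\to\infty.$$
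Since $q_\nu$ is even, $\chi_\nu$ is the convolution square of a function symmetric about $1/2$. By the Cauchy–Schwarz inequality it is largest at $1$. Thus
$$D_1\ge\chi_\nu(1)\ge2^{-\nu q_\nu}/(2\eta_\nu)\to\infty.\qquad///$$

We turn to the collision condition, and observe that every array $(c_{ij})_{0\le i<j\le N}$ occurs in (6.4). Take $n=d=m=N$, let $k(s)$ be $\alpha s^{\alpha-1}$ times the identity, and put
$$\varphi=u,\qquad y_0=f=g_i=0,\qquad F=0,\qquad G=\sum_{j=1}^N(z_j)_j.$$
Fix the controls so that $a_i-a_{i-1}$ has $j$-th component $c_{ij}$ for $j>i$ and zero otherwise, with $a_{-1}=0$. Then $y(t)=\sum_i(t-\tau_i)_+^\alpha(a_i-a_{i-1})$, and
$$J(\tau)=E(\tau):=\sum_{0\le i<j\le N}c_{ij}(\tau_j-\tau_i)^\alpha.\tag{7.1}$$
The face of $\tau^*=0$ is a single point, and $E$ is the potential of its cluster $\{0,\dots,N\}$. By the *shape* of a nonconstant nondecreasing $\xi$ we mean its vector of consecutive gaps, normalized to have sum one.

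**Theorem 7.2.** Fix $0<\alpha<1$.

(i). For every shape $\theta$ and every neighbourhood $U$ of $\theta$, there is a problem (7.1) in which $E$ is positive on all shapes outside $U$ and negative at $\theta$. Thus no proper closed set of shapes suffices in Theorem 6.1.

(ii). Let $\alpha$ be rational. Given $N$ and a rational array $(c_{ij})$, it is NP-hard to distinguish the case in which $E$ is positive on all shapes from the case in which it takes a negative value. In the first case $0$ is a strict minimizer of (7.1), and in the second it is not a local minimizer.

*Proof.* (i). Let $r_j=\xi_j-\xi_{j-1}$ and
$$E=(1-\eta)(\xi_N-\xi_0)^\alpha-\sum_j\theta_j^{1-\alpha}r_j^\alpha.$$
We have $\theta_j^{1-\alpha}r_j^\alpha\le(1-\alpha)\theta_j+\alpha r_j$, with equality only for $r_j=\theta_j$. For $\eta=0$, $E$ therefore vanishes at the shape $\theta$ and is positive at all others. By compactness, every sufficiently small $\eta>0$ has the required property.

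(ii). We reduce from the maximum cut problem for simple graphs, which is NP-complete [GJS]. For a graph on $\{1,\dots,q\}$ and an integer $0\le n_0\le q^2$, put
$$\Theta(\beta)=n_0-\tfrac12-\sum_{\text{edges }ij}(\beta_i+\beta_j-2\beta_i\beta_j),\qquad\beta\in\{0,1\}^q.$$
Its minimum is at most $-1/2$ if there is a cut with at least $n_0$ edges, and at least $1/2$ otherwise.

Take $N=2q$, and normalize $\xi_0=0$, $\xi_{2q}=q$. Let $Z$ consist of the configurations with $\xi_{2i}=i$ and $\xi_{2i-1}=i-1+\beta_i$, where $\beta\in\{0,1\}^q$. We construct one potential that penalizes the distance to $Z$, and another that equals $\Theta$ on $Z$.

Write $r_i=\xi_{2i-1}-\xi_{2i-2}$, $r_i'=\xi_{2i}-\xi_{2i-1}$ and $d_i=r_i+r_i'$. The potential
$$P=\Big[q^{1-\alpha}(\xi_{2q}-\xi_0)^\alpha-\sum_id_i^\alpha\Big]+\sum_i\big[r_i^\alpha+(r_i')^\alpha-d_i^\alpha\big]$$
vanishes on $Z$. Its first bracket equals $\sum_i(1-\alpha+\alpha d_i-d_i^\alpha)$. Applying Taylor's formula to this bracket, and concavity to the others, we obtain
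$$P\ge\tfrac12\alpha(1-\alpha)q^{\alpha-2}\sum_i(d_i-1)^2+(2-2^\alpha)\sum_i\min(r_i,r_i')^\alpha.$$
If $\operatorname{dist}(\xi,Z)\ge\delta$ with $0<\delta\le1$, then either some $|d_i-1|\ge\delta/(2q)$ or some $\min(r_i,r_i')\ge\delta/2$. In both cases
$$P\ge c_\alpha\delta^2q^{-4},\tag{7.2}$$
where $c_\alpha>0$ depends only on $\alpha$.

On $Z$ we have $q^{-\alpha}(\xi_{2q}-\xi_0)^\alpha=1$ and $r_i^\alpha=\beta_i$. For $l=j-i\ge1$, the quantity $(\xi_{2j-1}-\xi_{2i-1})^\alpha=(l+\beta_j-\beta_i)^\alpha$ is an affine function of $\beta_i,\beta_j$ plus $\sigma_l\beta_i\beta_j$, where
$$\sigma_l=2l^\alpha-(l-1)^\alpha-(l+1)^\alpha\ge\alpha(1-\alpha)q^{\alpha-2}.$$
Solving for $\beta_i\beta_j$, we obtain a potential $E_0$ of the form (7.1) that equals $\Theta$ on $Z$. The sum of the absolute values of its coefficients has a bound $S\ge1$ that is polynomial in $q$.

On normalized configurations, $|E_0|\le Sq$ and $|E_0(\xi)-E_0(\xi')|\le S(2|\xi-\xi'|)^\alpha$. Choose $\delta$ and $\Lambda$, with $1/\delta$ and $\Lambda$ polynomially bounded, so that
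$$S(2\delta)^\alpha\le\tfrac14,\qquad\Lambda c_\alpha\delta^2q^{-4}\ge Sq+1.$$
If the required cut exists, $E_0+\Lambda P$ takes a value at most $-1/2$ on $Z$. If it does not, then $E_0+\Lambda P\ge1/4$ within distance $\delta$ of $Z$, and $E_0+\Lambda P\ge1$ elsewhere by (7.2).

Finally, round the coefficients to rational numbers with total error at most $1/(8q)$. This takes polynomial time and changes the values on normalized configurations by at most $1/8$, so both signs are preserved. ///

Murty and Kabadi [MK] showed that testing local optimality is hard for smooth quadratic programs, where the difficulty arises at second order. For Abel kernels it already arises in the leading term of the cost, whereas for the continuous kernels of [BS2] the leading term gives only the linear conditions (6.2).

## References.

[BS1] S. A. Belbas, W. H. Schmidt, Optimal control of Volterra equations with impulses, arXiv:math/0405207.

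[BS2] S. A. Belbas, W. H. Schmidt, Optimal control of impulsive Volterra equations with variable impulse times, arXiv:0802.0869.

[BVD] J. F. Bonnans, C. de la Vega, X. Dupuis, First- and second-order optimality conditions for optimal control problems of state constrained integral equations, J. Optim. Theory Appl. 159 (2013), 1–40.

[DHW] B. D. Doytchinov, W. J. Hrusa, S. J. Watson, On perturbations of differentiable semigroups, Semigroup Forum 54 (1997), 100–111.

[DO] A. V. Dmitruk, N. P. Osmolovskii, Necessary optimality conditions in a problem with integral equations on a nonfixed time interval subject to mixed and state constraints, IFIP Adv. Inf. Commun. Technol. 494 (2016).

[DVE] F. Delmotte, E. I. Verriest, M. Egerstedt, Optimal impulsive control of delay systems, ESAIM Control Optim. Calc. Var. 14 (2008), 767–779.

[EWA] M. Egerstedt, Y. Wardi, H. Axelsson, Transition-time optimization for switched-mode dynamical systems, IEEE Trans. Automat. Control 51 (2006), 110–115.

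[GJS] M. R. Garey, D. S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976), 237–267.

[GLS] G. Gripenberg, S.-O. Londen, O. Staffans, *Volterra Integral and Functional Equations*, Cambridge University Press, 1990.

[GWLW] Z. Gong, B. Wiwatanapataphee, C. Liu, Y. Wu, Computational technique for robust dynamic optimization of fractional impulsive switched systems, Nonlinear Anal. Model. Control 31 (2026), 796–818.

[LY] P. Lin, J. Yong, Controlled singular Volterra integral equations and Pontryagin maximum principle, arXiv:1712.05911.

[M] J. Moon, Maximum principle for state-constrained optimal control problems of Volterra integral equations having singular and nonsingular kernels, arXiv:2203.05165.

[MF] R. K. Miller, A. Feldstein, Smoothness of solutions of Volterra integral equations with weakly singular kernels, SIAM J. Math. Anal. 2 (1971), 242–258.

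[MK] K. G. Murty, S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Math. Programming 39 (1987), 117–129.

[RH] F. Rüffler, F. M. Hante, Optimal switching for hybrid semilinear evolutions, arXiv:1605.05153.
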